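\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Com}{\mathsf{C}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\Cyc}{\mathsf{Cyc}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\nf}{{\downarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\title{Symmetry Groups and Convergent Presentations\\ of Ground Nominal Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nominal equational narrowing starts by splitting a theory into axioms $\E$ and a rewrite system that converges modulo $\E$. We ask which theories can be treated in this way for a given $\E$. We consider nominal theories over a finite signature that keep distinct atoms apart, allow auxiliary symbols, and require the system to capture equality of ground terms. Such a theory has a finite convergent presentation modulo commutativity if and only if its ground equality is decidable and the symmetry group of every ground term is a $2$-group. Modulo the axioms of cyclic words the same holds with solvable groups. Modulo associativity-commutativity, decidability alone suffices, although normal forms may have to be exponentially large. These characterisations are instances of one criterion on composition factors. If terms may be marked at the root before normalisation, the criterion is exact for every finite, linear, size- and variable-preserving first-order theory $\E$.
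\end{abstract}

\section{Introduction}

Nominal rewriting~\cite{FG07} computes with terms containing binders and object-level names, called atoms. Ayala-Rinc\'on, Fern\'andez, Nantes-Sobrinho and Santaguida~\cite{AFNS} extended nominal rewriting and narrowing to theories $\T$ that cannot be oriented completely. They split $\T$ into rules $\R$ and axioms $\E$. Their Lifting Theorem assumes that $\R$ is terminating, confluent and coherent modulo $\E$. Narrowing also needs a nominal $\E$-unification algorithm, and for this reason they apply the theorem to commutativity $\Com$. A sequel~\cite{FNS} develops the resulting unification procedure.

Both papers take the splitting as given. We ask when one exists: \emph{which theories have a convergent presentation modulo $\Com$, and what is gained by choosing another $\E$?}

For first-order data types, the corresponding question was answered by Bergstra and Tucker~\cite{BT}. A finitely generated algebra has a finite convergent specification with auxiliary symbols exactly when it is computable. No axioms $\E$ are needed there, because ground terms can be sorted. Nominal rules cannot sort atoms, since rewriting commutes with their permutations. Every symmetry of a term modulo $\T$ must therefore survive as a symmetry of its normal form modulo $\E$.

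Parts of this obstruction are known. Convergent closed nominal systems have decidable equality~\cite{FG10}. The combinatorial solutions of fixed-point equations modulo $\Com$ come from cycles whose length is a power of two~\cite{Cunif,Fixpoint}. Nominal algebras without symmetries are studied in~\cite{CFN}. To our knowledge, no converse has been published.

We show that decidability and symmetry are the only obstructions, and that all that matters about the symmetry groups is their composition factors. As in~\cite{BT}, a presentation may use auxiliary symbols and must be correct on ground terms. Ground nominal terms contain arbitrarily many free atoms, so this covers the whole word problem of a first-order theory. Termination, confluence and coherence are required for \emph{all} terms in \emph{all} freshness contexts, as in~\cite{AFNS}. Throughout, $\T$ has a finite signature and does not equate distinct atoms.

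Our results are the following.
\begin{enumerate}
\item $\T$ has a finite presentation modulo $\Com$ iff its ground equality is decidable and all its symmetry groups are $2$-groups. For cyclic words, replace ``$2$-groups'' by ``solvable groups''. For associativity-commutativity $\AC$, there is no condition on the groups (Corollary~\ref{cor:main}).
\item Let $\E$ be any finite, linear, size- and variable-preserving first-order theory, and allow a marker at the root of the input term. Then $\T$ has a presentation iff its ground equality is decidable and each composition factor of its symmetry groups is a section of a symmetry group of $\E$. The marker is unnecessary if there are finitely many such factors (Theorem~\ref{thm:main}).
\item For a theory given by one linear identity, every presentation modulo $\AC$ has normal forms of exponential size (Theorem~\ref{thm:size}).
\item The characterisation fails if correctness is also demanded on terms with variables (Proposition~\ref{prop:open}).
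\end{enumerate}

Three known techniques enter the proofs. Composing invariant operations along a series of subgroups is familiar from finite choice axioms~\cite{Mostowski} and from universal algebra~\cite{MS}. Machines that halt from every configuration go back to Davis~\cite{Davis}. The size bound adapts the support argument for symmetric circuits~\cite{DW}.

\paragraph*{Organisation.} \S\ref{sec:prelim} fixes notation. \S\ref{sec:obstruction} defines presentations and proves the negative results. \S\ref{sec:construction} constructs presentations and derives the characterisation. \S\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We follow~\cite{AFNS,FG07} for nominal syntax and~\cite{Pitts} for nominal sets.

\paragraph{Syntax.} Terms over a finite signature are given by $t::=a\mid\pi\cdot X\mid[a]t\mid f(t_1,\dots,t_n)$, where $a$ is an atom, $X$ a variable and $\pi$ a finite permutation of atoms. The letters $a,b,c,d$ denote distinct atoms. A term is \emph{ground} if it has no variables, and its size $|t|$ is its number of nodes.

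The judgements $\Delta\vdash a\#t$ and $\Delta\vdash s\approx_\alpha t$ are derived by the usual syntax-directed rules. In particular, $[a]s\approx_\alpha[b]t$ holds iff $s\approx_\alpha(a\ b)\cdot t$ and $a\#t$. Also, $a\#t$ and $b\#t$ imply $(a\ b)\cdot t\approx_\alpha t$.

\paragraph{Theories and their symmetries.} A nominal theory $\T$ over $\Sigma$ induces on ground $\Sigma$-terms a congruence $\approx_\T$ that contains $\approx_\alpha$ and is equivariant, that is, preserved by permutations. We assume $a\not\approx_\T b$, and use nothing else about $\T$. We call $\T$ \emph{ground decidable} if $\approx_\T$ is decidable.

Let $M_\T$ be the set of classes $\overline t$ of ground terms. Each $x\in M_\T$ has a least finite set of atoms $\supp(x)$ whose pointwise stabiliser fixes $x$. The \emph{symmetry group} of $x$ is the finite group
\[
\Sym(x)=\{\pi|_{\supp(x)}\mid \pi\cdot x=x\}.
\]
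We write $\mathcal F(\T)$ for the set of composition factors, up to isomorphism, of all these groups.

\paragraph{Balanced theories.} A theory $\E$ is \emph{balanced} if it is a finite set of first-order identities $l\approx r$ in which $l$ and $r$ are linear non-variable terms with the same variables and the same size. Let $\Sigma_\E$ be its set of symbols and $=_\E$ its first-order equality. Examples are $\Com$, associativity $\mathsf A$, $\AC$, and the theory of \emph{cyclic words}
\[
\Cyc=\{(X\ast Y)\ast Z\approx X\ast(Y\ast Z),\quad \sy{tr}(X\ast Y)\approx\sy{tr}(Y\ast X)\}.
\]
From now on $\E$ is balanced. When the context $\Delta$ is fixed, $s\approx t$ abbreviates $\Delta\vdash s\approx_{\alpha,\E}t$.

A term with root in $\Sigma_\E$ is \emph{$\E$-rooted}. It decomposes as $p(u_1,\dots,u_m)$, where the \emph{layer} $p(X_1,\dots,X_m)$ is a linear $\Sigma_\E$-term and the \emph{aliens} $u_i$ are not $\E$-rooted. Any other term is its own only alien.

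\begin{lemma}[Inversion]\label{lem:inv}
The relation $\approx$ is an equivariant congruence that preserves size, derivable freshness and being $\E$-rooted. Moreover:
\begin{enumerate}
\item For decomposed $\E$-rooted terms, $p(u_1,\dots,u_m)\approx q(v_1,\dots,v_k)$ iff $k=m$ and some $\sigma\in S_m$ satisfies $p(X_{\sigma1},\dots,X_{\sigma m})=_\E q(X_1,\dots,X_m)$ and $u_i\approx v_{\sigma i}$ for all $i$.
\item On other terms, $\approx$ is characterised by the rules for $\approx_\alpha$, with $\approx$ in their premises.
\end{enumerate}
\end{lemma}

\begin{proof}
An axiom step replaces an instance of one side of an identity by the same instance of the other side. It preserves size and freshness, and commutes with permutations. By linearity, a step from $s$ can be repeated at the same position in any $s'\approx_\alpha s$, with an $\alpha$-equivalent result.

Hence $s\approx t$ iff axiom steps lead from $s$ to a term $\alpha$-equivalent to $t$. (The definition in~\cite{AFNS} permits extra freshness assumptions on new atoms in each step. These can be dropped, since their atoms occur in neither of the terms finally compared.) Each axiom step changes a single layer and permutes its aliens, which gives (1) and (2).
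\end{proof}

It follows that $\approx$ is decidable on ground terms, and that the support of a ground $\approx$-class is its set of free atoms.

\paragraph{Rewriting modulo $\E$.} In a rule $\nabla\vdash l\to r$, the term $l$ is not a variable and contains all variables of $r$ and $\nabla$. We write $s\to t$ if $t$ results from $s$ by replacing a subterm $s'\approx\pi\cdot(l\theta)$ by $\pi\cdot(r\theta)$, where $\Delta\vdash\nabla\theta$. This relation is equivariant. The relation $\to_{\R,\E}$ of~\cite{AFNS} is $\to$ followed by $\approx_\alpha$, and $\to_{\R/\E}$ is ${\approx}\circ{\to}\circ{\approx}$.

Two terms are \emph{joinable} if they have $\approx$-equivalent $\to^*_{\R,\E}$-reducts. We say that $\R$ \emph{converges modulo $\E$} if it has the following properties in every context.
\begin{itemize}
\item \emph{Termination:} there is no infinite $\to_{\R/\E}$-sequence.
\item \emph{Confluence:} any two $\to^*_{\R,\E}$-reducts of a term are joinable.
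\item \emph{Coherence:} if $s\approx s'$ and $s\to_{\R,\E}t$, then $s'\to_{\R,\E}t'$ for some $t'$ joinable with $t$.
\end{itemize}
These are the hypotheses on $\R$ in the Lifting Theorem of~\cite{AFNS}. They give each term $t$ a normal form $t\nf$, unique up to $\approx$.

\section{Presentations and Their Symmetries}\label{sec:obstruction}

This section defines presentations and shows what a theory must satisfy in order to have one.

\subsection{Presentations modulo $\E$}

\begin{definition}[Presentation]
A \emph{presentation of $\T$ modulo $\E$} is a finite system $\R$, over a finite extension of $\Sigma$, that converges modulo $\E$ and satisfies
\[
s\approx_\T t\iff s\nf\approx t\nf\qquad\text{for all ground $\Sigma$-terms $s,t$.}
\]
The symbols of $\E$ may be renamed, and may or may not belong to $\Sigma$. In a \emph{marked presentation}, the right-hand side is replaced by $\sy{can}(s)\nf\approx\sy{can}(t)\nf$, for an auxiliary unary symbol $\sy{can}$.
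\end{definition}

\begin{example}[Prenex theory]\label{ex:prenex}
The running example of~\cite{AFNS} has commutative symbols $\wedge,\vee$ and the rules
\[
a\#X\vdash X\diamond Q[a]Y\to Q[a](X\diamond Y),\qquad \vdash\neg Q[a]Y\to Q'[a]\neg Y,
\]
where $\diamond\in\{\wedge,\vee\}$ and $\{Q,Q'\}=\{\forall,\exists\}$. Let $\mathsf P$ be the theory they generate together with commutativity. These rules do not converge modulo $\Com$: the term $(\forall[a]a)\wedge(\exists[b]b)$ has the normal forms $\exists[b]\forall[a](b\wedge a)$ and $\forall[a]\exists[b](a\wedge b)$. Example~\ref{ex:prenex2} shows that $\mathsf P$ nevertheless has a presentation modulo $\Com$.
\end{example}

Correctness on terms with variables can be impossible even when there are no symmetries.

\begin{proposition}\label{prop:open}
The theory $\T=\{\vdash g(X)\approx g((a\ b)\cdot X)\}$ over $\{g\}$ is ground decidable and has trivial symmetry groups. No system that converges modulo a balanced theory captures its equality on all terms in the empty context, with or without a marker.
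\end{proposition}

\begin{proof}
A ground term is a chain of $g$'s and abstractions ending in an atom, so supports have at most one element. Terms without $g$ are equal only up to $\alpha$. The class of any other term is determined by its shape and by which abstraction below the innermost $g$, if any, binds the atom. This proves the first claim.

Suppose that such a system exists, and let $u$ be the normal form of $g(X)$, or of $\sy{can}(g(X))$. Take $c,d$ not occurring in $u$, and let $\theta=[X\mapsto(c\ d)\cdot X]$. In the empty context, rewriting and $\approx$ are closed under substitution. Since $\theta$ is an involution, $u\theta$ is normal too. As $\T$ equates $g(X)$ and $g(X)\theta$, we get $u\approx u\theta$.

Substituting $c$ for $X$ gives $u[X\mapsto c]\approx u[X\mapsto d]$. Since $\approx$ preserves free atoms, $X$ does not occur in $u$. So $\T$ equates all instances of $g(X)$, which is false because $\T$ preserves size.
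\end{proof}

\subsection{The obstruction}

A \emph{section} of a group is a quotient of one of its subgroups.

\begin{definition}[Simple groups of $\E$]
For a linear $\Sigma_\E$-term $p(X_1,\dots,X_m)$, let $\Sym(p)$ be the group of all $\sigma\in S_m$ with $p(X_{\sigma1},\dots,X_{\sigma m})=_\E p$. Let $\mathcal S(\E)$ be the set of simple groups, up to isomorphism, that are sections of some $\Sym(p)$.
\end{definition}

\begin{example}\label{ex:S}
\leavevmode
\begin{itemize}
\item $\mathcal S(\emptyset)=\mathcal S(\mathsf A)=\emptyset$.
\item $\mathcal S(\Com)=\{\mathbb Z_2\}$, for any positive number of commutative symbols. Indeed, $\Sym(p_1\oplus p_2)$ has a subgroup of index at most $2$ that embeds in $\Sym(p_1)\times\Sym(p_2)$.
\item $\mathcal S(\Cyc)$ consists of all groups of prime order. A symmetry of a product fixes each factor modulo $\Cyc$, and a symmetry of $\sy{tr}(w)$ rotates the factors of $w$. So every $\Sym(p)$ is solvable, by induction. Also $\Sym(\sy{tr}(X_1\ast\dots\ast X_k))=\mathbb Z_k$.
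\item $\mathcal S(\AC)$ consists of all finite simple groups, since $\Sym(X_1+\dots+X_k)=S_k$.
\end{itemize}
\end{example}

Binders, additional symbols and repeated subterms contribute no further simple groups.

\begin{lemma}\label{lem:factors}
Let $t$ be a ground term over any extension of $\Sigma_\E$, and let $G_t$ be the symmetry group of its $\approx$-class. Then all composition factors of $G_t$ belong to $\mathcal S(\E)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the class of finite groups with all composition factors in $\mathcal S(\E)$. It is closed under quotients and extensions. It is also closed under subgroups, because a composition factor of a subgroup is a section of a composition factor of the whole group. We prove $G_t\in\mathcal K$ by induction on $t$, using Lemma~\ref{lem:inv}. We let $G_t$ act trivially on atoms that are not free in $t$.

If $t$ is an atom, $G_t$ is trivial. If $t=[a]u$, then $G_t$ fixes $a$, hence fixes the class of $u$ and embeds in $G_u$. If $t=f(u_1,\dots,u_m)$ with $f\notin\Sigma_\E$, then $G_t$ embeds in $\prod_iG_{u_i}$.

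Finally, let $t=p(u_1,\dots,u_m)$ be $\E$-rooted. The group
\[
\widetilde G=\{(\pi,\sigma)\in G_t\times\Sym(p)\mid \pi\cdot u_i\approx u_{\sigma i}\text{ for all }i\}
\]
projects onto $G_t$. Its second projection has image in $\Sym(p)\in\mathcal K$, and the kernel of that projection embeds in $\prod_iG_{u_i}$. So $\widetilde G\in\mathcal K$, and hence $G_t\in\mathcal K$.
\end{proof}

\begin{proposition}\label{prop:nec}
If $\T$ has a presentation modulo $\E$, marked or not, then $\T$ is ground decidable and $\mathcal F(\T)\subseteq\mathcal S(\E)$.
\end{proposition}

\begin{proof}
A rule instance equivalent to a given ground term has the same size as that term. Up to permuting atoms outside the term, there are finitely many candidate instances, and each can be tested. So normal forms of ground terms are computable, and $\approx_\T$ is decidable.

Normalisation induces an equivariant injection from $M_\T$ into the ground $\approx$-classes. Such a map preserves stabilisers, hence supports and symmetry groups. Apply Lemma~\ref{lem:factors}.
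\end{proof}

\begin{example}
The theories of $\AC$, abelian groups and Boolean algebras have no presentation modulo $\Com$, because $a+b+c$ has a symmetry of order $3$. They have none modulo $\Cyc$, because a sum of five atoms has the non-solvable group $S_5$.

The medial law $(X\ast Y)\ast(Z\ast W)\approx(X\ast Z)\ast(Y\ast W)$ only exchanges two variables, but it has no presentation modulo $\Com$ either. Take a complete binary tree with eight distinct atoms at the addresses $\{0,1\}^3$. Applying the law at the root exchanges the first two coordinates. Applying it at both children exchanges the last two. The composite has order $3$.
\end{example}

\subsection{The size of normal forms}

Symmetries also force normal forms to be large. For a finite set $B$ of atoms, let $S_B$ and $A_B$ be its symmetric and alternating groups. We use the following case of~\cite[Theorem~5.2A]{DM}.
\begin{quote}
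Let $|B|=m\ge10$ and $1\le r\le m/4$. If $L\le A_B$ has index less than $\binom mr$, then there is $K\subseteq B$ with $|K|<r$ such that $A_{B\setminus K}\le L$ and $L$ maps $K$ to itself.
\end{quote}

\begin{theorem}\label{thm:size}
Let $\T=\{X\ast(Y\ast(Z\ast W))\approx Y\ast(Z\ast(X\ast W))\}$, and let $t_n=a_1\ast(a_2\ast\cdots(a_n\ast b))$ with distinct atoms. In every presentation of $\T$ modulo $\AC$, marked or not, the normal form assigned to $t_n$ has size at least $2^{(n-9)/2}$.
\end{theorem}

\begin{proof}
The class of $t_n$ consists of the even rearrangements of $a_1,\dots,a_n$, and its normal form has the same stabiliser. So it suffices to prove the following claim: if the class of a ground term $u$ modulo $\alpha$ and $\AC$ is fixed by $A_B$ but not by $S_B$, and $|B|=m$, then $|u|\ge2^{(m-9)/2}$.

We use induction on $|u|$, and may assume $m\ge10$. The term $u$ cannot be an atom. If its root is a free symbol, some argument satisfies the hypothesis. If it is an abstraction, rename the bound atom out of $B$; then the body satisfies the hypothesis.

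Let $u$ be a sum. If the class of each summand were fixed by some odd permutation of $B$, their $A_B$-orbits would be $S_B$-orbits, and $S_B$ would fix the class of $u$. So the class of some summand $v$ has its stabiliser $L\le S_B$ inside $A_B$. If $e$ is the index of $L$ in $A_B$, then $|u|\ge e|v|$.

Put $r=\lfloor m/4\rfloor$. If $e\ge\binom mr$, then $|u|\ge4^r\ge2^{(m-3)/2}$. Otherwise take $K$ as in the quoted result. Then $e\ge\binom m{|K|}\ge2^{|K|}$, and the induction hypothesis applies to $v$ and $B\setminus K$. Hence $|u|\ge2^{|K|}2^{(m-|K|-9)/2}\ge2^{(m-9)/2}$.
\end{proof}

\section{The Presentation Theorem modulo $\E$}\label{sec:construction}

In this section $\T$ is ground decidable and $\mathcal F(\T)\subseteq\mathcal S(\E)$. We rename $\Sigma_\E$ apart from $\Sigma$. We construct a presentation in three cases: $\mathcal F(\T)$ is finite, $\E=\AC$, or $\E=\Cyc$. For arbitrary $\E$ we construct a marked presentation, and call this the \emph{marked case}.

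An element of $M_\T$ can be named by a number and an ordering of its support. Its symmetries permute these names, so its normal form will be a symmetric tree of names. Selecting one leaf of such a tree would endanger confluence on terms with variables. Our rules instead perform each operation on all leaves, and merge the results once they are equal.

\subsection{Normal forms}

Take new symbols $\sy{nil}$, $\langle\cdot,\cdot\rangle$, $\sy{leaf}$ and $\sy{box}$, of arities $0,2,1,1$.

\begin{definition}[Averaging]
A \emph{gate} is a linear non-variable term $h(X_1,\dots,X_k)$ over $\Sigma_\E\cup\{\sy{nil}\}$ with $k\ge1$. Let $H$ be a set of gates. The \emph{$H$-trees} over a set $Y$ are the elements of $Y$ and the terms $\sy{box}(h(\tau_1,\dots,\tau_k))$, for $h\in H$ and $H$-trees $\tau_i$. We say that $H$ \emph{averages} a finite group $G$ if, for every non-empty $G$-set $Y$, some $H$-tree over $Y$ is fixed by $G$ modulo $\E$.
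\end{definition}

\begin{example}
A commutative gate $X_1\oplus X_2$ averages $\mathbb Z_4=\langle g\rangle$. For any $y$, the tree $\sy{box}(\sy{box}(y\oplus g^2y)\oplus\sy{box}(gy\oplus g^3y))$ is fixed modulo $\Com$.
\end{example}

\begin{lemma}\label{lem:avg}
\leavevmode
\begin{enumerate}
\item If $H$ averages every composition factor of $G$, it averages $G$.
\item If $H$ contains all gates obtained from a linear $\Sigma_\E$-term $p$ by replacing zero or more variables by $\sy{nil}$, it averages every section of $\Sym(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The trivial group is averaged by any $H$, using a single leaf.

(1) It suffices to treat a normal subgroup $K$ of $G$ such that $H$ averages $K$ and $G/K$. The $K$-fixed classes of trees over $Y$ form a non-empty $G/K$-set. Take a fixed tree over that set and replace its leaves by representatives. The resulting tree over $Y$ is fixed by $G$.

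(2) An action of a quotient of $K$ is an action of $K$, so it suffices to treat subgroups $K\le\Sym(p)$. We use induction on $|K|$. If $K$ is non-trivial, choose an index $i$ that it moves. By induction, some tree $\tau$ is fixed by the stabiliser of $i$ in $K$. Put $u_{g(i)}=g\cdot\tau$ for $g\in K$, which is well defined modulo $\E$, and put $u_j=\sy{nil}$ outside the orbit of $i$. Then $g\cdot u_j=_\E u_{g(j)}$ for all $j$, so $K$ fixes $\sy{box}(p(u_1,\dots,u_m))$ modulo $\E$.
\end{proof}

We now fix a decidable set $H$ that averages every $\Sym(x)$ with $x\in M_\T$.
\begin{itemize}
\item If $\mathcal F(\T)$ is finite, Lemma~\ref{lem:avg} provides a finite $H$.
\item For $\AC$, take the gates $X_1+\dots+X_k$ with $k\ge2$. A non-trivial group $G$ fixes $\sum_{g\in G}g\cdot y$.
\item For $\Cyc$, take the gates $\sy{tr}(X_1\ast\dots\ast X_k)$ with $k\ge2$. They average cyclic groups, and hence solvable groups.
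\item In the marked case, take all gates.
\end{itemize}

A \emph{code} is a term built from atoms, $\sy{nil}$ and pairing. Write $\mathit{list}(u_1,\dots,u_k)$ for $\langle u_1,\dots\langle u_k,\sy{nil}\rangle\dots\rangle$, and $\underline n$ for the list of $n$ copies of $\sy{nil}$. Fix effective enumerations $a_1,a_2,\dots$ of the atoms and $s_0,s_1,\dots$ of the ground $\Sigma$-terms.

For $x\in M_\T$ with $|\supp(x)|=k$, let $n(x)$ be the least $n$ such that $\overline{s_n}$ lies in the orbit of $x$ and has support $\{a_1,\dots,a_k\}$. The \emph{names} of $x$ are the codes
\[
\langle\underline{n(x)},\mathit{list}(\pi(a_1),\dots,\pi(a_k))\rangle\qquad\text{with }\pi\cdot\overline{s_{n(x)}}=x.
\]
In addition, an atom $a$ is a name of $\overline a$. A name $D$ of $x$ determines $x$ and contains exactly the atoms of $\supp(x)$. Moreover $\pi\cdot D$ is a name of $\pi\cdot x$. A \emph{tree for $x$} is an $H$-tree over $\{\sy{leaf}(D)\mid D\text{ names }x\}$, or the atom $a$ if $x=\overline a$.

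\begin{lemma}\label{lem:N}
It is decidable whether a code is a name, and the names of $\overline t$ are computable from $t$. One can also compute a tree $N(x)$ for $x=\overline t$, determined by $x$ up to $\approx$, such that:
\begin{enumerate}
\item $N(\overline a)=a$, and the atoms of $N(x)$ are those of $\supp(x)$;
\item $N(\pi\cdot x)\approx\pi\cdot N(x)$;
\item $N(x)\approx N(y)$ implies $x=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
An atom $a$ of $t$ lies outside $\supp(\overline t)$ iff $(a\ c)\cdot t\approx_\T t$ for a new atom $c$. So supports are computable. Whether two elements share an orbit is decided by trying all bijections between their supports. This gives the claims about names.

Put $N(\overline a)=a$. In any other orbit, let $x_0=\overline{s_{n(x)}}$. Let $\tau$ be the first tree for $x_0$, in a fixed enumeration, that $\Sym(x_0)$ fixes modulo $\E$. It exists by the choice of $H$, and can be found by search. Put $N(\pi\cdot x_0)=\pi\cdot\tau$.

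If $\pi\cdot x_0=\pi'\cdot x_0$, then $\pi^{-1}\pi'$ acts on $\tau$ as an element of $\Sym(x_0)$. So $N$ is well defined up to $\approx$, and (1) and (2) hold. Equivalent trees have the same leaves, which gives (3).
\end{proof}

\subsection{The rewrite system}

Let $\Sigma^+$ consist of $\Sigma$, a new binary symbol $\lambda$ and, in the marked case, $\sy{can}$. Give each $f\in\Sigma^+$ its own numeral $\underline f$.

We define a computable function $\varphi$ on codes. Suppose that $P=\mathit{list}(\underline f,D_1,\dots,D_n)$, where $f$ has arity $n$, each $D_i$ names some $x_i$, and $D_1$ is an atom $a$ if $f=\lambda$. The \emph{value} $z\in M_\T$ of $P$ is $f(x_1,\dots,x_n)$ for $f\in\Sigma$, is $[a]x_2$ for $f=\lambda$, and is $x_1$ for $f=\sy{can}$.

Put $\varphi(P)=N(z)$, with one exception: in the marked case with $f\ne\sy{can}$, put $\varphi(P)=\sy{leaf}(D)$ for some name $D$ of $z$. On all other codes, put $\varphi(P)=\sy{nil}$. Since $\supp(z)\subseteq\bigcup_i\supp(x_i)$, every atom of $\varphi(P)$ occurs in $P$.

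\paragraph{Stack machines.} A \emph{stack machine} has finitely many states and stacks of letters. Each non-final state has one instruction. It either pushes a letter and changes state, or pops a stack and branches on the letter found or on emptiness. Input and output are on the first stack. The next lemma is a version of Davis's result~\cite{Davis}.

\begin{lemma}\label{lem:machine}
Every total computable function on words is computed by a stack machine that halts from every configuration.
\end{lemma}

\begin{proof}
Take a Turing machine for the function. Use stacks for the input, a bound, a clock, the two halves of the tape, and scratch space. The machine works in rounds.

A round empties the clock, tape and scratch stacks, and lengthens the bound. Using the scratch stack, it copies the input to the tape and the bound to the clock. It then simulates the Turing machine, popping the clock at each step. If the clock runs out, a new round begins. If the simulation ends, the output replaces the input and the machine halts. It also halts on any unexpected letter.

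Every loop other than the loop of rounds pops a stack on which it does not push. So every run halts or reaches the start of a round. From then on, all rounds have the same input and increasing bounds, so one of them halts.
\end{proof}

\paragraph{Rules computing $\varphi$.} Letters are new unary symbols, and a word is a chain of letters ending in a new constant $\varepsilon$. The following rules turn a code into a word.
\[
\begin{array}{r@{\;\to\;}l@{\qquad}r@{\;\to\;}l}
\sy{enc}(\sy{nil},P,W)&\mathtt n(W)&\sy{cmp}(\sy{nil},Z,W)&W\\
\sy{enc}(a,P,W)&\mathtt v(\sy{cmp}(P,a,W))&\sy{cmp}(a,a,W)&\mathtt 1(W)\\
\sy{enc}(\langle X,Y\rangle,P,W)&\mathtt p(\sy{enc}(X,P,\sy{enc}(Y,P,W)))&\sy{cmp}(b,a,W)&\mathtt 0(W)\\
\sy{cmp}(\langle X,Y\rangle,Z,W)&\sy{cmp}(X,Z,\sy{cmp}(Y,Z,W))
\end{array}
\]
For a code $P$, the term $\sy{enc}(P,P,\varepsilon)$ reduces to a word $w_P$. This word records the shape of $P$ and which atom occurrences are equal, so it determines $P$ up to a permutation.

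The next rules execute a word as a program. Here $\sy{res}$ is a new unary symbol, and $g$ ranges over $\Sigma_\E$, $\sy{nil}$, pairing, $\sy{leaf}$ and $\sy{box}$. Each such $g$, of arity $k$, has its own letter $\hat g$.
\begin{align*}
\sy{dec}(\mathtt{in}(W),S,P)&\to\sy{dec}(W,\langle P,S\rangle,P)\\
\sy{dec}(\mathtt{pr}_i(W),\langle\langle X_1,X_2\rangle,S\rangle,P)&\to\sy{dec}(W,\langle X_i,S\rangle,P)\qquad(i=1,2)\\
\sy{dec}(\hat g(W),\langle X_k,\dots\langle X_1,S\rangle\dots\rangle,P)&\to\sy{dec}(W,\langle g(X_1,\dots,X_k),S\rangle,P)\\
\sy{dec}(\varepsilon,\langle X,S\rangle,P)&\to\sy{res}(X)
\end{align*}

From $w_P$ one can compute a code $P_0$ with $w_{P_0}=w_P$, and then a postfix program that builds $\varphi(P_0)$. The program fetches each atom by $\mathtt{in}$ followed by a path to an occurrence in $P_0$. Extend this map to a total function on words, and take a machine for it from Lemma~\ref{lem:machine}.

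The states of the machine become symbols with one argument per stack. A push gives a rule $q(\dots X_j\dots)\to q'(\dots\mathtt c(X_j)\dots)$. A pop gives a rule $q(\dots\mathtt c(X_j)\dots)\to q_{\mathtt c}(\dots X_j\dots)$ for each letter $\mathtt c$, and a rule $q(\dots\varepsilon\dots)\to q_\varepsilon(\dots\varepsilon\dots)$. The final state rewrites to its first argument. With $q_0$ the initial state, we add
\[
\sy{run}(P)\to\sy{dec}(q_0(\sy{enc}(P,P,\varepsilon),\varepsilon,\dots,\varepsilon),\sy{nil},P).
\]
If $P_0=\pi\cdot P$, the program for $P_0$ fetches the correspondingly renamed atoms when run on $P$. So for every code $P$ there is a $\pi$ with
\begin{equation}\label{eq:run}
\sy{run}(P)\to^*\sy{res}(\pi^{-1}\cdot\varphi(\pi\cdot P)).
\end{equation}

\paragraph{Rules for the operations.} For each $f\in\Sigma^+$ of arity $n$, take new $n$-ary symbols $f_1,\dots,f_{n+1}$. In (T1)--(T4) we have $1\le i\le n$. Only the $i$th argument is shown, and the others are distinct variables that are copied unchanged.
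\begin{align*}
f(X_1,\dots,X_n)&\to\sy{out}(f_1(X_1,\dots,X_n))\qquad(f\neq\lambda)\tag{O1}\\
\sy{out}(\sy{res}(Y))&\to Y\tag{O2}\\
[a]u&\to\sy{bind}([a]\lambda_1(a,u))\qquad(u\in\{a,b,\sy{leaf}(X),\sy{box}(X)\})\tag{B1}\\
a\#Y\vdash\sy{bind}([a]\sy{res}(Y))&\to Y\tag{B2}\\
f_i(..a..)&\to f_{i+1}(..a..)\tag{T1}\\
f_i(..\sy{leaf}(U)..)&\to f_{i+1}(..U..)\tag{T2}\\
f_i(..\sy{box}(U)..)&\to\sy{mrg}(f_i(..U..))\tag{T3}\\
f_i(..e(U_1,\dots,U_k)..)&\to e(f_i(..U_1..),\dots,f_i(..U_k..))\qquad(e\in\Sigma_\E\cup\{\sy{nil}\})\tag{T4}\\
f_{n+1}(X_1,\dots,X_n)&\to\sy{run}(\mathit{list}(\underline f,X_1,\dots,X_n))\tag{T5}
\end{align*}

\paragraph{Merging rules.} The marked case has no merging rules. In the case of finite $\mathcal F(\T)$, we add for each $h\in H$ the rule
\[
\sy{mrg}(h(\sy{res}(Y),\dots,\sy{res}(Y)))\to\sy{res}(Y).\tag{M1}
\]
For $\AC$ and $\Cyc$, we add (M1) for the binary gate only, together with, respectively,
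\[
\begin{aligned}
\sy{mrg}(\sy{res}(Y)+\sy{res}(Y)+Z)&\to\sy{mrg}(\sy{res}(Y)+Z),\\
\sy{mrg}(\sy{tr}(\sy{res}(Y)\ast\sy{res}(Y)\ast Z))&\to\sy{mrg}(\sy{tr}(\sy{res}(Y)\ast Z)).
\end{aligned}\tag{M2}
\]

This completes the finite system $\R$. Its \emph{constructors} are $\sy{nil}$, pairing, $\sy{leaf}$, $\sy{box}$, $\sy{res}$, $\varepsilon$, the letters and the symbols of $\Sigma_\E$. No left-hand side has a constructor at its root. No rule has a non-trivial suspension, so $\pi\cdot(l\theta)$ is an ordinary instance of the rule with its atoms renamed. We therefore omit $\pi$.

\subsection{Convergence}

Fix an arbitrary context $\Delta$. Terms may now contain variables and any of the auxiliary symbols. We first prove the strong form of coherence that is called strict in~\cite{Meseguer}.

\begin{lemma}[Coherence]\label{lem:coh}
If $s\to t$ and $c\#s$, then $c\#t$. If $s\to t$ and $s\approx s'$, then $s'\to t'$ for some $t'\approx t$. The second step is below the root if the first one is.
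\end{lemma}

\begin{proof}
In a rule without abstractions, every atom and variable on the right also occurs on the left. In (B1), the atom $a$ stays bound. In (B2), it is fresh for the result by the side condition. So every step preserves freshness.

For the second claim we use induction on $|s|$ and Lemma~\ref{lem:inv}. A root step from $s$ is also a root step from $s'$. If $s$ is $\E$-rooted, the step lies in an alien, since no redex is $\E$-rooted, and we apply the induction hypothesis to the matching alien of $s'$. Other function symbols, and two abstractions of the same atom, are treated argumentwise.

The remaining case is $s=[a]u$, $s'=[b]u'$ and $u\to v$, where $u\approx(a\ b)\cdot u'$ and $a\#u'$. Induction and equivariance give $u'\to v'$ with $v\approx(a\ b)\cdot v'$. By the first claim $a\#v'$, so $[a]v\approx[b]v'$.
\end{proof}

Thus $\to$ induces a relation on $\approx$-classes, and every reduction of classes can be performed from any representative. It remains to show that this relation is terminating and confluent.

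\begin{lemma}[Termination]\label{lem:term}
There is no infinite $\to$-sequence.
\end{lemma}

\begin{proof}
Let $\succ$ be the transitive relation on $\approx$-classes generated by rewriting and by passing to a proper subterm. It preserves termination, and it is well founded on terminating terms. Indeed, passing to a subterm decreases size, so an infinite chain contains infinitely many rewrite steps. By Lemma~\ref{lem:coh}, these lift to an infinite reduction of its first term.

Call a symbol \emph{safe} if applying it to terminating arguments always gives a terminating term. Atoms and suspensions are irreducible, so it suffices to show that all symbols, and abstraction, are safe. Constructors clearly are.

\emph{Machine states.} Write each argument as $w_j(v_j)$, where $w_j$ is a maximal chain of letters. A step below the root decreases one $v_j$ in $\succ$. The rule for the final state returns a terminating term. Every other root step keeps the classes of all $v_j$ and acts on the words $w_j$ as the machine does. An infinite reduction would therefore end in an infinite run of the machine, contradicting Lemma~\ref{lem:machine}.

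\emph{The symbol $\sy{mrg}$.} Rule (M1) returns a terminating term. Rule (M2) deletes an alien of the argument. A step below the root replaces an alien by finitely many $\succ$-smaller ones. In the last two cases the multiset of aliens decreases.

\emph{The other symbols.} We take them in the order
\[
\sy{cmp},\ \sy{enc},\ \sy{dec},\ \sy{run},\ f_{n+1},\dots,f_1,\ \sy{out},\ \sy{bind},\ f.
\]
For each such $g$, the right-hand sides of its rules are built from atoms, variables, symbols already known to be safe, and calls of $g$. If $g$ calls itself, it has a \emph{recursion argument}: the $i$th for $f_i$, and the first for $\sy{cmp}$, $\sy{enc}$ and $\sy{dec}$. In every call, this argument is a variable lying properly inside the corresponding argument of the left-hand side.

Use induction on the recursion argument under $\succ$, if there is one, and then on the other arguments under $\to$. This covers steps below the root. In a root step, all variables are instantiated by terminating terms. Every subterm of the right-hand side then has a terminating instance, by structural induction, using the outer induction hypothesis for the calls of $g$.

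\emph{Abstraction.} Call a term \emph{inert} if its root is some $f_i$, or is $\sy{run}$, $\sy{dec}$, $\sy{mrg}$, $\sy{res}$, $\sy{nil}$ or a symbol of $\Sigma_\E$. By inspection of the rules, reducts of inert terms are inert. An abstraction with an inert body is not a redex, so it terminates if its body does.

The body $\lambda_1(a,u)$ in (B1) is inert, and $\lambda_1$ and $\sy{bind}$ are safe. So a root step from an abstraction with a terminating body gives a terminating term. Induction on the body under $\to$ finishes the proof.
\end{proof}

\begin{lemma}[Confluence]\label{lem:conf}
The relation $\to$ is confluent on $\approx$-classes.
\end{lemma}

\begin{proof}
By Newman's Lemma and Lemmas~\ref{lem:coh} and~\ref{lem:term}, it suffices to join two steps from one term $s$. We use induction on $|s|$. Two steps below the root either lie in different arguments and commute, or are joined by the induction hypothesis.

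Suppose that exactly one step is at the root, with rule $\nabla\vdash l\to r$. By Lemma~\ref{lem:coh}, we may assume $s=l\theta$. A proper non-variable subterm of $l$ is an atom, has a constructor at its root, or is $[a]\sy{res}(Y)$. No instance of such a term is a redex.

So the other step rewrites an occurrence of some $X\theta$ to a term $v$. Let $\theta'$ agree with $\theta$ except that $X\theta'=v$. Since steps preserve freshness, $\nabla\theta'$ holds. Both results then reduce to $r\theta'$.

Suppose that both steps are at the root. By Lemma~\ref{lem:inv}, they use the same rule, or two rules (T4), or two rules (M1). In particular, (M1) and (M2) do not overlap: when both are present, the first needs exactly two aliens and the second at least three. The cases are as follows.
\begin{itemize}
\item \emph{A left-hand side without abstractions or symbols of $\Sigma_\E$.} The term $s$ determines the atoms of the rule, and the substitution up to $\approx$. So the results are equivalent.
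\item \emph{(B1) and (B2).} If the two instances bind the same atom, the argument is as before. Otherwise, in (B1) we have $[a]u\approx[b]v$, so $u\approx(a\ b)\cdot v$ and $a\#v$. Hence $[a]\lambda_1(a,u)\approx[b]\lambda_1(b,v)$. In (B2), the results $u,v$ satisfy the same two conditions and also $b\#v$. Hence $u\approx v$.
\item \emph{(T4) with $e\in\Sigma_\E$.} The traversed arguments decompose as $p(u_1,\dots,u_m)\approx q(v_1,\dots,v_m)$. Further (T4) steps lead to $p(f_i(..u_1..),\dots,f_i(..u_m..))$ and $q(f_i(..v_1..),\dots,f_i(..v_m..))$. These are equivalent by Lemma~\ref{lem:inv}(1).
\item \emph{(M1).} The argument has an alien with root $\sy{res}$, and both results are equivalent to it.
\item \emph{(M2).} The argument is a multiset, or a cyclic sequence, of at least three factors. Each step contracts a pair of equivalent factors, adjacent in the cyclic case. If the pairs share a position, the results are equivalent. Otherwise there are at least four factors, and the two contractions can be performed in either order.\qedhere
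\end{itemize}
\end{proof}

\subsection{Correctness}

\begin{lemma}\label{lem:correct}
Let $t$ be a ground $\Sigma$-term. In the unmarked cases $t\nf\approx N(\overline t)$. In the marked case $\sy{can}(t)\nf\approx N(\overline t)$.
\end{lemma}

\begin{proof}
We reduce $\approx$-classes, and begin with the unmarked cases. Fix $f\in\Sigma^+$ and $x_1,\dots,x_n$ with value $z$. For $f=\lambda$, the first argument is an atom $a$ throughout. We claim that
\[
f_i(D_1,\dots,D_{i-1},\tau_i,\dots,\tau_n)\to^*\sy{res}(N(z))
\]
whenever each $D_j$ names $x_j$ and each $\tau_j$ is a tree for $x_j$.

We use downward induction on $i$. For $i=n+1$, apply (T5), \eqref{eq:run} and Lemma~\ref{lem:N}(2). For $i\le n$, use induction on $\tau_i$. If it is an atom or a leaf, apply (T1) or (T2). If it is $\sy{box}(h(\tau^1,\dots,\tau^k))$, then (T3), (T4) and the induction hypothesis lead to
\[
\sy{mrg}(h(\sy{res}(N(z)),\dots,\sy{res}(N(z)))).
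\]
The merging rules reduce this term to $\sy{res}(N(z))$, proving the claim.

By (O1) and (O2), we get $f(N(x_1),\dots,N(x_n))\to^*N(f(x_1,\dots,x_n))$ for $f\in\Sigma$. By (B1), we get $[a]N(x)\to^*\sy{bind}([a]\sy{res}(N([a]x)))$. Since $a\notin\supp([a]x)$, rule (B2) applies and gives $N([a]x)$. Induction on $t$ now yields $t\to^*N(\overline t)$. This term is normal, because it consists of constructors and atoms.

In the marked case, induction on $t$ shows that $t$ is an atom or reduces to $\sy{leaf}(D)$ for a name $D$ of $\overline t$. The reductions are the ones above, but all arguments are atoms or leaves, so no merging is needed. One more such reduction, with $f=\sy{can}$, gives $\sy{can}(t)\to^*N(\overline t)$.
\end{proof}

Lemmas~\ref{lem:coh}--\ref{lem:conf} show that $\R$ converges modulo $\E$. Lemmas~\ref{lem:correct} and~\ref{lem:N}(3) show that it presents $\T$. Together with Proposition~\ref{prop:nec}, this proves the main result.

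\begin{theorem}[Presentation Theorem]\label{thm:main}
Let $\T$ be a nominal theory over a finite signature that does not equate distinct atoms, and let $\E$ be balanced. The following are equivalent:
\begin{enumerate}
\item $\T$ is ground decidable and $\mathcal F(\T)\subseteq\mathcal S(\E)$;
\item $\T$ has a marked presentation modulo $\E$.
\end{enumerate}
If $\mathcal F(\T)$ is finite, or $\E$ is $\AC$ or $\Cyc$, they are also equivalent to:
\begin{enumerate}
\item[3.] $\T$ has a presentation modulo $\E$.
\end{enumerate}
\end{theorem}

When $\mathcal S(\E)$ is finite, condition (1) forces $\mathcal F(\T)$ to be finite. Example~\ref{ex:S} therefore gives the following classification, in which no marker is used.

\begin{corollary}\label{cor:main}
A theory $\T$ as in Theorem~\ref{thm:main} has a presentation
\begin{enumerate}
\item modulo $\Com$ iff it is ground decidable and all its symmetry groups are $2$-groups;
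\item modulo $\Cyc$ iff it is ground decidable and all its symmetry groups are solvable;
\item modulo $\AC$ iff it is ground decidable;
\item modulo $\mathsf A$, or modulo $\emptyset$, iff it is ground decidable and all its symmetry groups are trivial.
\end{enumerate}
\end{corollary}

\begin{example}[Cont.\ Example~\ref{ex:prenex}]\label{ex:prenex2}
The identities of $\mathsf P$ preserve the size and the free atoms of ground terms. Each class is thus finite up to $\alpha$ and can be computed, so $\mathsf P$ is ground decidable.

Now replace the bound atoms of a term by a new constant, and delete all quantifiers and abstractions. This map is equivariant, preserves free atoms, and sends $\mathsf P$-equal terms to $\Com$-equal terms. Every symmetry group of $\mathsf P$ therefore embeds in that of a term modulo $\Com$, and is a $2$-group by Lemma~\ref{lem:factors}. So $\mathsf P$ has a presentation modulo $\Com$.

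The same argument applies after adding $\forall[a]\forall[b]X\approx\forall[b]\forall[a]X$, which is kept as an unoriented axiom in~\cite{FNS}. After adding associativity of $\wedge$, a presentation exists modulo $\AC$, but not modulo $\Com$ or $\Cyc$.
\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}

For ground equality, with auxiliary symbols and distinct atoms kept apart, convergent nominal rewriting modulo $\Com$ reaches exactly the decidable theories with no symmetry of odd prime order. Under the same conventions $\AC$ reaches every decidable theory, although normal forms may have to be exponentially large.

Three questions remain. We do not know whether the marker can be removed for every balanced $\E$ when $\mathcal F(\T)$ is infinite; our proof would need finitely many merging rules that are confluent modulo $\E$. Our rules test free atoms for distinctness, so they are not closed in the sense of~\cite{FG10,FNS}, and the theories presented by closed systems are still to be characterised. Finally, the counterexample in Proposition~\ref{prop:open} is not a first-order theory. It leaves open which first-order theories have convergent presentations modulo $\Com$ that are also correct on terms with variables.

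\begin{thebibliography}{99}

\bibitem{Cunif} M. Ayala-Rinc\'on, W. de Carvalho-Segundo, M. Fern\'andez \& D. Nantes-Sobrinho (2017): \emph{Nominal C-Unification}. LOPSTR 2017, LNCS 10855, pp. 235--251.

\bibitem{Fixpoint} M. Ayala-Rinc\'on, W. de Carvalho-Segundo, M. Fern\'andez \& D. Nantes-Sobrinho (2017): \emph{On Solving Nominal Fixpoint Equations}. FroCoS 2017, LNCS 10483, pp. 209--226.

\bibitem{AFNS} M. Ayala-Rinc\'on, M. Fern\'andez, D. Nantes-Sobrinho \& D. Santaguida (2025): \emph{Nominal Equational Rewriting and Narrowing}. LSFA 2024, arXiv:2506.05835.

\bibitem{BT} J. A. Bergstra \& J. V. Tucker (1995): \emph{Equational Specifications, Complete Term Rewriting Systems, and Computable and Semicomputable Algebras}. J. ACM 42(6), pp. 1194--1230.

\bibitem{CFN} A. K. Caires-Santos, M. Fern\'andez \& D. Nantes-Sobrinho (2024): \emph{Strong Nominal Semantics for Fixed-Point Constraints}. arXiv:2407.14253.

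\bibitem{Davis} M. Davis (1956): \emph{A Note on Universal Turing Machines}. In: Automata Studies, Princeton University Press.

\bibitem{DW} A. Dawar \& G. Wilsenach (2021): \emph{Lower Bounds for Symmetric Circuits for the Determinant}. arXiv:2107.10986.

\bibitem{DM} J. D. Dixon \& B. Mortimer (1996): \emph{Permutation Groups}. Graduate Texts in Mathematics 163, Springer.

\bibitem{FG07} M. Fern\'andez \& M. J. Gabbay (2007): \emph{Nominal Rewriting}. Inf. Comput. 205(6), pp. 917--965.

\bibitem{FG10} M. Fern\'andez \& M. J. Gabbay (2010): \emph{Closed Nominal Rewriting and Efficiently Computable Nominal Algebra Equality}. arXiv:1009.2791.

\bibitem{FNS} M. Fern\'andez, D. Nantes-Sobrinho \& D. Santaguida (2025): \emph{Nominal Equational Narrowing: Rewriting for Unification in Languages with Binders}. arXiv:2505.14895.

\bibitem{Meseguer} J. Meseguer (2017): \emph{Strict Coherence of Conditional Rewriting Modulo Axioms}. Theor. Comput. Sci. 672, pp. 1--35.

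\bibitem{MS} S. Meyer \& F. Starke (2024): \emph{Finite Simple Groups in the Primitive Positive Constructability Poset}. arXiv:2409.06487.

\bibitem{Mostowski} A. Mostowski (1945): \emph{Axiom of Choice for Finite Sets}. Fund. Math. 33, pp. 137--168.

\bibitem{Pitts} A. M. Pitts (2013): \emph{Nominal Sets: Names and Symmetry in Computer Science}. Cambridge University Press.

\end{thebibliography}

\end{document}
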